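# When Is a Neutral to the Right Process a Mixture of Dirichlet Processes?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The posterior of a Dirichlet process given right censored data, the Susarla–Van Ryzin law, is both neutral to the right and a mixture of Dirichlet processes. We ask which other laws have these two properties, assuming that the survival function is positive at every finite time. On a finite horizon, every Beta process with bounded concentration is such a mixture. The mixing law is explicit and, when there are finitely many fixed jumps, it yields a stick-breaking simulation of the trajectories with a known truncation error. We give necessary and sufficient conditions in two settings: neutral to the right processes without fixed jumps on a finite horizon, and Beta processes with finitely many fixed jumps on the whole half line. We also prove a converse to the theorem of Blum and Susarla. If the fixed hazard jumps are finite in number and Beta distributed, and the total mass of the random Dirichlet parameter has moments of all orders, then the process has a Susarla–Van Ryzin law. For the other Beta processes with finitely many fixed jumps that are mixtures, we compute the critical order of these moments.

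AMS classification: primary 62G05, 60G57; secondary 62F15, 62E10, 62N01.

Key words: Bayesian nonparametrics, Beta process, mixture of Dirichlet processes, neutrality to the right, simulation of trajectories.

## 1 Introduction

Let durations be sampled from a distribution $F$ having the Dirichlet prior of Ferguson (1973). If some of them are right censored, the posterior, first studied by Susarla and Van Ryzin (1976), leaves the Dirichlet family. It belongs to two larger families. Blum and Susarla (1977) proved that it is a mixture of Dirichlet processes in the sense of Antoniak (1974), that is, a Dirichlet process with a random parameter. It is also neutral to the right (Doksum (1974), Ferguson and Phadia (1979)), and more precisely a Beta process (Hjort (1990)), or beta-Stacy process in the terminology of Walker and Muliere (1997).

Florens and Rolin (2001) single out the Susarla–Van Ryzin laws as a subclass of the Beta processes. They decompose these laws into independent Dirichlet pieces and simulate functionals by means of the series of Sethuraman (1994). They remark that they know no such representation for a general Beta process, and that the Dirichlet methods therefore do not carry over.

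Other devices are available for Beta processes. Lo (1993) builds a subclass from two gamma processes, and James (2006) describes the law of a sample from a neutral to the right process. Paisley and Jordan (2016) give a series for the hazard measure. For $F$ itself, the bootstrap of Arfè and Muliere (2020) converges in law as a resampling size grows. Bladt and González Cázares (2025) simulate the survival function exactly at prescribed times, for a piecewise constant concentration. Characterizations of neutral to the right priors appear in Walker and Muliere (1999) and in Dey, Erickson and Ramamoorthi (2003). We have found no study of the intersection of the two families above.

This paper studies that intersection. It is much larger than the Susarla–Van Ryzin class: on a finite horizon, any Beta process with bounded concentration is a Dirichlet process updated by finitely many random pseudo-observations. We determine the intersection exactly for processes without fixed jumps on a finite horizon, and for Beta processes with finitely many fixed jumps on the half line. What distinguishes the Susarla–Van Ryzin laws is the size of the random parameter. Among processes whose fixed hazard jumps are finite in number and Beta distributed, they are the only ones for which its total mass can be bounded, or can even have all its moments. We give no criterion for general neutral to the right processes on the whole half line.

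Some of our tools are borrowed. The pseudo-observations are relatives of the "ghosts" of Turnbull (1976) for truncated data, and rest on the conjugacy of Beta and negative binomial laws (see Broderick, Mackey, Paisley and Jordan (2015)). Exponential tilting of the jumps is used as in James (2006). A polynomial lower bound like the one in Theorem 3.3 (i) is familiar from Keane and O'Brien (1994).

Section 2 specifies the model and Section 3 states the results. Section 4 describes the simulation and Section 5 treats examples. The proofs are collected in an Appendix.

## 2 Model Specification

For a measure $M$ on $(0,\infty]$ we write $|M|$ for its mass, $M^c$ for its diffuse part, $M_t=M((t,\infty])$ and $M_{t-}=M([t,\infty])$. The unit mass at $t$ is $\varepsilon_t$. We put $(y)_k=y(y+1)\cdots(y+k-1)$, $\psi=\Gamma'/\Gamma$ and $\mathbb N=\{0,1,\dots\}$, and $\mathrm B$ is the Beta function.

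Let $F$ be a random probability measure on $(0,\infty]$. Set $S_t=F((t,\infty])$, $S_\infty=F\{\infty\}$ and $S_{0t}=E[S_t]$. Throughout we assume

- **H1**: $S_t>0$ a.s. for every finite $t$.
- **H2**: $F$ is purely discrete and neutral to the right, i.e., $-\ln S_t$ has independent increments.

Discreteness is no restriction here, since mixtures of Dirichlet processes are discrete. In terms of the hazard jumps $H_t=F\{t\}/S_{t-}$,

$$S_t=\prod_{s\le t}(1-H_s).\tag{2.1}$$

Let $D\subset(0,\infty)$ be the countable set of fixed jump times. The points $(t,H_t)$ with $t\notin D$ and $H_t>0$ form a Poisson process. This process and the variables $H_t$, $t\in D$, are mutually independent. We write the intensity as

$$\nu(dt,dx)=A_0(dt)\,\nu_t(dx),\qquad A_0(dt)=\int_0^1x\,\nu(dt,dx).$$

By the zero-one law, $F$ is either *defective* ($S_\infty>0$ a.s.) or *proper* ($S_\infty=0$ a.s.). Working on a finite horizon $T$ means moving the mass of $(T,\infty]$ to $\infty$. This always gives a defective process.

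**Beta processes.** Let $\alpha$ be a measure on $(0,\infty)$ with finite atoms, and let $b$ be a strictly positive Borel function with $\int_{(0,t]}(b(s)+\alpha\{s\})^{-1}\alpha(ds)<\infty$ for finite $t$. We write $F\sim\mathcal Be(\alpha,b)$ if $D$ is the set of atoms of $\alpha$ and

$$H_t\sim Be[\alpha\{t\},b(t)]\quad(t\in D),\qquad \nu(dt,dx)=\alpha^c(dt)\,x^{-1}(1-x)^{b(t)-1}dx .\tag{2.2}$$

We call $b$ the concentration; Hjort's function is $b(t)+\alpha\{t\}$. It may be changed on an $\alpha$-null set, and we do so without comment. One has

$$-\ln S_{0t}=\int_{(0,t]}\int_0^1\frac{dv}{b(s)+v\alpha\{s\}}\,\alpha(ds).\tag{2.3}$$

A *terminal interval* is a nonempty set $J=(u,\infty]$ or $[u,\infty]$. We put $F^J=F(\cdot\mid J)$, with the convention $F^{\{\infty\}}=\varepsilon_\infty$. For a Beta process, $F^J\sim\mathcal Be(\alpha|_J,b)$.

**Dirichlet processes.** We use four known properties of $F\sim\mathcal Di(M)$ (Ferguson (1973), Hjort (1990), Sethuraman and Tiwari (1982)).

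- **D1**: If $M_t>0$ for all finite $t$, then $F\sim\mathcal Be(M|_{(0,\infty)},\,t\mapsto M_t)$.
- **D2**: A sample $T_1,\dots,T_n$ from $F$ follows the Pólya urn of parameter $M$. Given the sample, $F\sim\mathcal Di(M+\sum_i\varepsilon_{T_i})$.
- **D3**: If $M(J)>0$, then $F^J\sim\mathcal Di(M|_J)$. It is independent of the stopped measure $F|_{J^c}+F(J)\varepsilon_\infty$, whose law is $\mathcal Di(M|_{J^c}+M(J)\varepsilon_\infty)$.
- **D4**: The map $(m,P)\mapsto\mathcal Di(mP)$ is weakly continuous for $m\in[0,\infty)$ and $P$ a probability on $[0,\infty]$. For $m=0$ its value is taken to be the law of $\varepsilon_\zeta$, $\zeta\sim P$.

We call $F$ a **mixture**, with *parameter* $M$, if $F\mid M\sim\mathcal Di(M)$ for some random, finite, nonzero measure $M$. Nothing else is assumed about $M$. By H1, $M_t>0$ a.s. for all finite $t$.

For $a\ge0$ and $m>0$, put

$$\varphi(a,m;x)=\chi(a,m)\,x^{a-1}(1-x)^{m-1},\qquad\chi(a,m)=\frac{\Gamma(a+m)}{\Gamma(a+1)\Gamma(m)} .$$

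Then $\chi(0,m)=1$, $a\varphi$ is the $Be[a,m]$ density when $a>0$, and $\int_0^1x\varphi\,dx=1/(a+m)$.

For a mixture, let $Q$ be the expected image of $M|_{(0,\infty)\setminus D}$ under $t\mapsto(t,M\{t\},M_t)$. Averaging D1 gives $\nu(dt,dx)=dx\int\varphi(a,m;x)\,Q(dt,da,dm)$. Hence $(a+m)^{-1}Q$ has first marginal $A_0$, so that $Q=A_0(dt)\,Q_t(da,dm)$ and

$$\nu_t(dx)=dx\int\varphi(a,m;x)\,Q_t(da,dm)\qquad\text{for $A_0$-a.e. }t.\tag{2.4}$$

**Susarla–Van Ryzin laws.** We give this name to $\mathcal Be(\alpha,b)$ when $\alpha$ is finite and

$$b(t)=\alpha_t+\kappa+N(t)\qquad\alpha\text{-a.e.},\tag{2.5}$$

where $\kappa\ge0$ is a constant and $N$ is bounded, nonincreasing and $\mathbb N$-valued. We may absorb the essential infimum of $N$ into $\kappa$. The law is then the posterior of $\mathcal Di(\alpha+\kappa\varepsilon_\infty)$ given finitely many censored observations $T_i\in J_i$, where the $J_i$ are terminal intervals and $N(t)=\#\{i:t\notin J_i\}$. Indeed, the likelihood is $\prod_t(1-H_t)^{N(t)}$. Observed deaths are included in $\alpha$.

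By D2 such a law is a mixture with nonrandom $|M|$. This is the theorem of Blum and Susarla.

## 3 Representation as a Mixture of Dirichlet Processes

Consider $\mathcal Be(\alpha,b)$ with $\alpha$ finite. Choose $\kappa\ge0$, put $\beta=\alpha+\kappa\varepsilon_\infty$, and suppose that

$$d(t):=\beta_t-b(t)\ge0\ \text{ for all }t,\qquad\sup_{t<\infty}\beta_t/S_{0t}<\infty .\tag{3.1}$$

For $K\in\mathbb N$ define

$$\Lambda_K(I)=\int_I\int_0^1\big[\psi(\beta_t+K+v\alpha\{t\})-\psi(b(t)+v\alpha\{t\})\big]\,dv\,\alpha(dt),\qquad\Lambda=\Lambda_0((0,\infty)).\tag{3.2}$$

A finite configuration of pseudo-observations is written $G=\sum_{1\le i\le r}k_i\varepsilon_{t_i}$, with $r\ge0$, $\infty>t_1>\dots>t_r>0$ and integers $k_i\ge1$. We set $K_i=k_1+\dots+k_i$ and $K_0=0$.

**Theorem 3.1** *Under (3.1), $\Lambda$ is finite and*

$$\frac{e^{-\Lambda}}{(|\beta|)_{K_r}}\prod_{1\le i\le r}\frac{(d(t_i)+K_{i-1})_{k_i}\,(1+\alpha\{t_i\})_{k_i-1}}{k_i!}\;\alpha(dt_i)\tag{3.3}$$

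*is a probability law on finite configurations. If $G$ has this law and $F\mid G\sim\mathcal Di(\beta+G)$, then $F\sim\mathcal Be(\alpha,b)$.*

**Corollary 3.2** *Every defective Beta process with bounded $b$ is a mixture. Theorem 3.1 applies to it with any $\kappa\ge\sup b$.*

Both statements are proved in Appendix A.1. They require no smoothness of $b$ and allow infinitely many fixed jumps.

The next result leaves the Beta family.

**Theorem 3.3** *Let $F$ be defective and without fixed jumps. Then $F$ is a mixture if and only if both of the following hold.*

*(i) For $A_0$-a.e. $t$, $\nu_t$ has a lower semicontinuous density $\rho_t:(0,1)\to(0,\infty]$ with $\rho_t(x)\ge c_t\,(x(1-x))^{n_t}$ for some $c_t>0$ and $n_t\in\mathbb N$.*

*(ii) There are $R\ge0$ and a finite measure $\mu$ on $(0,\infty)\times[0,1]$ such that*

$$\nu(dt,dx)-(1-x)^R\,dx\int_{a\in[0,1]}x^{a-1}\mu(dt,da)\tag{3.4}$$

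*is a finite nonnegative measure.*

The proof is in Appendix A.2.

On the whole half line a further obstruction appears in the tail.

**Theorem 3.4** *Let $F\sim\mathcal Be(\alpha,b)$ with $D$ finite. Then $F$ is a mixture if and only if $\alpha$ is finite, $b$ is $\alpha$-essentially bounded, and either $F$ is defective or the function $t\mapsto\alpha_t/S_{0t}$ is bounded and eventually nondecreasing.*

The proof is in Appendix A.3.

The mass $|\beta|+|G|$ in Theorem 3.1 is in general unbounded, whereas Blum and Susarla obtain a constant mass. This is not a defect of our construction.

**Theorem 3.5** *Assume H1 and H2, that $D$ is finite, and that $H_t$ has a Beta distribution for each $t\in D$. The following are equivalent:*

*(i) $F$ has a Susarla–Van Ryzin law;*

*(ii) $F$ is a mixture with nonrandom $|M|$;*

*(iii) $F$ is a mixture with $E|M|^p<\infty$ for all $p>0$.*

No form is imposed on $\nu$ in this theorem: that $F$ is a Beta process is part of the conclusion. Some assumption on the fixed jumps is needed, as a single jump of law $\frac12Be[1,3]+\frac12Be[3,1]$ shows.

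For the other Beta processes, the attainable moments are determined by $b$.

**Theorem 3.6** *Let $F\sim\mathcal Be(\alpha,b)$, with $D$ finite, be a mixture. For $p>0$ consider the property*

$(C_p)$: *there is a terminal interval $J$ such that $F^J$ has a Susarla–Van Ryzin law and $b\ge p$ $\alpha$-a.e. outside $J$.*

*(i) If some parameter $M$ of $F$ satisfies $E|M|^p<\infty$, then $(C_p)$ holds.*

*(ii) If $(C_p)$ holds, then some parameter $M$ satisfies $E|M|^q<\infty$ for all $0<q<p$.*

Theorems 3.5 and 3.6 are proved in Appendices A.4 to A.6.

## 4 Implementation of the Simulation

The law (3.3) can be generated from right to left.

**Proposition 4.1** *Under (3.3), the pairs $(t_i,K_i)$ form a Markov chain started at $(\infty,0)$. From the state $(s,K)$, the probability that no further point falls in $[t,s)$ is $e^{-\Lambda_K([t,s))}$. Given that the next point is $t$, its multiplicity $k\ge1$ has probability proportional to*

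$$\frac{(d(t)+K)_k\,(1+\alpha\{t\})_{k-1}}{k!\,(\beta_{t-}+K)_k}.\tag{4.1}$$

The proof is in Appendix A.1. For $t\notin D$, (4.1) is the digamma distribution of Sibuya (1979). For $t\in D$ it is a Beta negative binomial distribution conditioned to be positive.

Assume now (3.1), that $D$ is finite, and that $n_0=|\alpha^c|>0$. The simulation has three steps.

1. **Pseudo-observations.** Start from $s=\infty$ and $K=0$, and repeat the following.
   - Draw $\xi\sim Exp(1)$, and stop if $\xi\ge\Lambda_K((0,s))$.
   - Otherwise set $t=\sup\{u:\Lambda_K([u,s))\ge\xi\}$ and draw $k$ from (4.1).
   - Add $k\varepsilon_t$ to $G$ and replace $(s,K)$ by $(t,K+k)$.

2. **Weights.** Put $M=\beta+G$. Draw independent standard gamma variables: $\gamma$ of shape $n_0$, and $\gamma_s$ of shape $M\{s\}$ for each of the finitely many atoms $s$ of $M$.

3. **Sticks.** Draw independent $\delta_\ell\sim Be[1,n_0]$ and $\tau_\ell\sim\alpha^c/n_0$, and put $F^a=\sum_{\ell\ge1}\delta_\ell\prod_{j<\ell}(1-\delta_j)\,\varepsilon_{\tau_\ell}$.

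By Theorem 3.1 and the gamma representation of the Dirichlet process,

$$F=\frac{\gamma F^a+\sum_s\gamma_s\varepsilon_s}{\gamma+\sum_s\gamma_s}\ \sim\ \mathcal Be(\alpha,b).\tag{4.2}$$

This has the form of formula (4.11) of Florens and Rolin (2001), with pseudo-observations in place of observed deaths. It shows that, **apart from finitely many atoms and a normalizing factor, the trajectory of such a Beta process is that of a Dirichlet process of parameter $\alpha^c$.** This Dirichlet process is independent of those atoms and of the factor.

If $F^a$ is cut after $L$ terms and renormalized, the resulting $\tilde F$ satisfies

$$\sup_B|F(B)-\tilde F(B)|\le e_L=\prod_{\ell\le L}(1-\delta_\ell),$$

and $-n_0\ln e_L$ is a standard gamma variable of shape $L$. The error bound of the Dirichlet case therefore holds unchanged, simultaneously for all bounded functionals $\int f\,dF$.

The variable $|G|$ may have heavy tails, but the number of rounds in Step 1 depends only on the number $r$ of distinct points. Outside $D$ the chain jumps at rate $[\psi(M_t)-\psi(b(t))]\,\alpha^c(dt)$, and $\psi\le\ln$. If $b\ge p>0$, it follows that

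$$E[r]\le\#D+n_0\,(E\ln|M|-\psi(p)).$$

This is finite by the proof of Lemma A.1 below.

## 5 Examples: Hjort and Susarla–Van Ryzin Revisited

**The homogeneous Beta process.** Take $b\equiv c$ and $\alpha(dt)=c\,dt$ on $(0,T]$. With $\kappa=c$ we have $d(t)=c(T-t)$ and

$$P(G=0)=e^{cT\psi(c)}\,\Gamma(c)/\Gamma(c+cT).$$

For $c=T=1$, formula (3.3) gives Table 1.

| Number of pseudo-observations | 0 | 1 | 2 |
|---|---|---|---|
| Probability | $e^{\psi(1)}\approx0.561$ | $\frac14e^{\psi(1)}\approx0.140$ | $\frac{17}{144}e^{\psi(1)}\approx0.066$ |

*Table 1: The mixing law for $c=T=1$.*

Thus more than half of the trajectories are drawn from one fixed Dirichlet process. For any $c$ and $T$, the function $b(t)-\alpha_t$ is strictly increasing on $(0,T]$. By Theorem 3.6, moments of $|M|$ of order below $c$ are attainable and those of order above $c$ are not. For $T=\infty$, $\alpha$ is infinite and the process is not a mixture.

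**Beta-Stacy priors on the half line.** Let $F_0$ be a diffuse probability on $(0,\infty)$ with unbounded support. Take $\alpha=c\,dF_0$ and $b(t)=c(t)S_{0t}$. Then $\alpha_t/S_{0t}$ is the mean of $c$ under $F_0(\cdot\mid(t,\infty))$. By Theorem 3.4, a bounded nondecreasing precision $c$ always gives a mixture, and a strictly decreasing one never does. For instance, $c(t)=2-e^{-t}$ gives a mixture and $c(t)=2+e^{-t}$ does not.

**Other neutral to the right priors.** Let $-\ln S$ be a gamma process with Lévy measure $\lambda(dt)z^{-1}e^{-cz}dz$, where $\lambda$ is finite and diffuse. Then

$$\nu(dt,dx)=\lambda(dt)\,\frac{dx}{x}\int_0^1(1-x)^{c-1+v}dv .$$

Theorem 3.3 applies with $R=c$ and $\mu=\lambda\otimes\varepsilon_0$, so this prior is a mixture.

Next take $\nu=dt\,(1\pm\frac12\sqrt x)\,dx/x$ for $t\le1$. The plus sign gives a mixture, with $R=0$ and $\mu=dt\otimes\varepsilon_0$. The minus sign does not. Finiteness of (3.4) would force $\mu\{a=0\}=1$, and nonnegativity would then give $1-\frac12\sqrt x\ge(1-x)^R$, which fails near $0$.

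**The Kaplan–Meier data with one delayed entry.** Florens and Rolin (2001) use a Dirichlet prior of mass $1$ centred at the survival function $e^{-0.1t}$. Deaths occur at $0.8$, $3.1$, $5.4$ and $9.2$, and losses at $1.0$, $2.7$, $7.0$ and $12.1$. The posterior is a mixture with $|M|=9$.

Suppose that the individual who dies at $9.2$ had entered the study only at time $6$, so that the likelihood is divided by $S_6$. The posterior is then $\mathcal Be(\alpha,b)$, where $\alpha$ is the prior parameter plus the four deaths and $b$ is given by Table 2.

| $t$ | $(0,1]$ | $(1,2.7]$ | $(2.7,6]$ | $(6,7]$ | $(7,12.1]$ | $(12.1,\infty)$ |
|---|---|---|---|---|---|---|
| $b(t)-\alpha_t$ | 3 | 2 | 1 | 2 | 1 | 0 |

*Table 2: The posterior concentration after a delayed entry.*

By Theorem 3.4 this posterior is still a mixture. Condition (2.5) holds on $(6,\infty)$ and on no terminal interval starting earlier. By Theorem 3.6, the critical order for the moments of $|M|$ is $b(6)=2+e^{-0.6}\approx2.549$. In particular, no representation has a mass with a finite third moment.

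## Appendix

### A.1 Proofs of Theorem 3.1, Corollary 3.2 and Proposition 4.1

*Proof of Theorem 3.1.* We have $\psi(y)=\psi(y+1)-1/y$ and $0<\psi'(y+1)\le2$ for $y>0$. Apply (2.3) to $\mathcal Be(\alpha,b)$ and to $\mathcal Di(\beta)$. Whenever $d\ge0$, this gives

$$0\le\Lambda_0((0,t])-\ln\frac{\beta_t}{|\beta|\,S_{0t}}\le2|\alpha||\beta| .\tag{A.1}$$

Hence $\Lambda<\infty$.

By D1, the Poisson intensity of $\mathcal Be(\alpha,b)$ is that of $\mathcal Di(\beta)$ multiplied by $(1-x)^{-d(t)}$. The same is true, up to normalization, of the densities of the fixed jumps. Moreover,

$$\int_0^1\frac{(1-x)^{b-1}-(1-x)^{m-1}}{x}\,dx=\psi(m)-\psi(b),\qquad\ln\frac{\mathrm B(a,b)}{\mathrm B(a,m)}=\int_0^a[\psi(m+y)-\psi(b+y)]\,dy .$$

The exponential formula for Poisson processes and the independence of the fixed jumps therefore show that $\mathcal Be(\alpha,b)$ has density $e^{-\Lambda}W(F)$ with respect to $\mathcal Di(\beta)$, where $W(F)=\prod_{t<\infty}(1-H_t)^{-d(t)}$.

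We claim that, for any discrete $F$ with positive survival function and any function $d\ge0$,

$$W(F)=\sum_G\ \prod_{1\le i\le r}\frac{(d(t_i)+K_{i-1})_{k_i}}{k_i!}\,F\{t_i\}^{k_i},\tag{A.2}$$

where the sum runs over the finite configurations carried by the atoms of $F$.

Suppose first that the atoms of $F$ in $(0,\infty)$ are $s_1>\dots>s_n$. Summing negative binomial probabilities over $k_n$, then over $k_{n-1}$, and so on, we obtain

$$\sum_{k_1,\dots,k_n\ge0}\ \prod_j\frac{(d(s_j)+K_{j-1})_{k_j}}{k_j!}\,H_{s_j}^{k_j}(1-H_{s_j})^{d(s_j)+K_{j-1}}=1 .$$

By (2.1), $\prod_jH_{s_j}^{k_j}(1-H_{s_j})^{K_{j-1}}=\prod_jF\{s_j\}^{k_j}$, and (A.2) follows.

In general, keep a finite set of atoms and move the others to $\infty$. As this set increases, each hazard $F\{t\}/(1-F((0,t)))$ increases to its true value. Both sides of (A.2) then converge monotonically, which proves the claim.

Now apply D2 to a sample whose first $k_1$ values equal $t_1$, whose next $k_2$ values equal $t_2$, and so on. For nonnegative measurable $g$ and $\Phi$ we obtain

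$$E_{\mathcal Di(\beta)}\Big[\Phi(F)\sum_{t_1>\dots>t_r}g(t)\prod_iF\{t_i\}^{k_i}\Big]=\int_{t_1>\dots>t_r}g(t)\,\frac{\prod_i(1+\alpha\{t_i\})_{k_i-1}}{(|\beta|)_{K_r}}\,E_{\mathcal Di(\beta+G)}[\Phi]\,\prod_i\alpha(dt_i).$$

Insert (A.2) into $E_{\mathcal Di(\beta)}[e^{-\Lambda}W\Phi]$ and use this identity term by term. We find that $E_{\mathcal Be(\alpha,b)}[\Phi]$ is the integral of $E_{\mathcal Di(\beta+G)}[\Phi]$ against (3.3). Taking $\Phi=1$ shows that (3.3) has mass one. ∎

The same computation shows that, given $F$, the probability of a configuration is its term in (A.2) divided by $W(F)$.

*Proof of Corollary 3.2.* By (2.3),

$$|\alpha^c|/\kappa+\sum_t\ln(1+\alpha\{t\}/\kappa)\le-\ln S_{0\infty}<\infty,$$

so $\alpha$ is finite. Also $\beta_t\ge\kappa\ge b(t)$ and $\beta_t/S_{0t}\le|\beta|/S_{0\infty}$. ∎

*Proof of Proposition 4.1.* Fix the first $i$ pairs, with $(t_i,K_i)=(s,K)$. Since $(|\beta|)_{K_r}=(|\beta|)_K(|\beta|+K)_{K_r-K}$, the remaining pairs have the law (3.3) associated with $\alpha|_{(0,s)}$, $b$ and the constant $\beta_{s-}+K$ in place of $\kappa$. It therefore suffices to treat the first step.

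Apply Theorem 3.1 to $\alpha|_{(0,t)}$ with the constant $\beta_{t-}$. The configurations contained in $(0,t)$ then have total probability $e^{-\Lambda}e^{\Lambda_0((0,t))}=e^{-\Lambda_0([t,\infty))}$. In the same way, $(t_1,k_1)$ has the law

$$\frac{e^{-\Lambda+\Lambda_k((0,t))}}{(|\beta|)_k}\,\frac{(d(t))_k(1+\alpha\{t\})_{k-1}}{k!}\,\alpha(dt).$$

Finally,

$$\Lambda_k((0,t))-\Lambda_0((0,t))=\int_{\beta_{t-}}^{|\beta|}[\psi(y+k)-\psi(y)]\,dy=\ln\frac{(|\beta|)_k}{(\beta_{t-})_k},$$

which gives (4.1). ∎

We record two consequences for later use. First, the tilting computation gives, for a Beta process, $q>0$ and $t\le\infty$,

$$\ln E[S_t^{-q}]=\int_{(0,t]}\int_0^1\big[\psi(b(s)+v\alpha\{s\})-\psi(b(s)-q+v\alpha\{s\})\big]\,dv\,\alpha(ds)\tag{A.3}$$

if $b>q$ $\alpha$-a.e. on $(0,t]$. Otherwise $E[S_t^{-q}]=\infty$. Second, a representation on a terminal interval extends to the left.

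**Lemma A.1** *Let $F\sim\mathcal Be(\alpha,b)$ with $\alpha$ finite and $b$ bounded. Let $J$ be a terminal interval such that $\mathcal Be(\alpha|_{J^c},b)$ is defective, which is automatic unless $J=\{\infty\}$. If $F^J$ is a mixture with parameter $M'$, then $F$ is a mixture. If moreover $|M'|$ is nonrandom and $b\ge p>0$ $\alpha$-a.e. on $J^c$, then $F$ has a parameter with $E|M|^q<\infty$ for all $0<q<p$.*

*Proof.* By D2 we may add a fixed number of Pólya draws to $M'$, so assume $|M'|\ge\sup b$. Given $M'$, draw $G$ from the law (3.3) associated with $\alpha|_{J^c}$, $b$ and $\kappa=|M'|$. Put $M=\alpha|_{J^c}+G+M'$.

Consider the mixture with parameter $M$, and condition on $M'$. By D3 and Corollary 3.2, its stopped measure has law $\mathcal Be(\alpha|_{J^c},b)$ and is independent of its conditional measure on $J$, which has law $\mathcal Di(M')$. The first of these laws does not depend on $M'$. Hence the mixture has the law of $F$.

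For the moments, it remains to bound $|G|$ in Theorem 3.1 when $F$ is defective and $b\ge p$. Let $H^y_t$ be the hazard jumps of $yF+(1-y)\varepsilon_\infty$, for $0\le y\le1$. By (A.2),

$$E[y^{|G|}\mid F]=\prod_t\Big(\frac{1-H_t}{1-H^y_t}\Big)^{d(t)},$$

and the right side is a probability generating function for every bounded $d\ge0$. Multiplying it by the one associated with $|\beta|-d$ gives $(S_\infty/(1-y+yS_\infty))^{|\beta|}$.

So, given $F$, the variable $|G|$ is stochastically smaller than a negative binomial variable of index $|\beta|$ and success probability $S_\infty$. Thus $E[|G|^q\mid F]\le C_qS_\infty^{-q}$. By (A.3), $\ln E[S_\infty^{-q}]\le q\,\psi'(p-q)\,|\alpha|<\infty$ for $q<p$. ∎

### A.2 Proof of Theorem 3.3

Here $A_0$ is diffuse and has finite mass $-\ln S_{0\infty}$.

*Necessity of (i).* By Fatou's lemma, the density in (2.4) is lower semicontinuous. For a.e. $t$ the measure $Q_t$ is nonzero, so it charges $[0,n]\times[1/n,n]$ for some $n$. On this set $\varphi\ge c\,(x(1-x))^n$ for some $c>0$.

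*Necessity of (ii).* Since $F$ is defective, $M\{\infty\}>0$ a.s. Choose $R\ge1$ such that the event $\Omega_R=\{M\{\infty\}\ge1/R,\ |M|\le R\}$ has probability $\pi>0$. Put

$$X=[0,\infty]\times(0,1),\qquad Y=[0,\infty]\times[0,R]\times[1/R,R].$$

The measure $\nu$ is finite on compact subsets of $X$. For $h\in C_c(X)$ define

$$Uh(t,a,m)=\int_0^1h(t,x)\,\varphi(a,m;x)\,dx,$$

which is a continuous function on the compact set $Y$.

Suppose that $h\le1$ on $X$ and $Uh\le1/(2R)$ on $Y$. The variable $\Pi=\prod_{t:H_t>0}(1-h(t,H_t))$ is nonnegative, and $E[\Pi]=e^{-\nu(h)}$. On $\Omega_R$, D1 gives

$$E[\Pi\mid M]=\exp\Big(-\int Uh(t,0,M_t)\,M^c(dt)\Big)\prod_{t<\infty}\big(1-M\{t\}\,Uh(t,M\{t\},M_t)\big)\ge1-\frac{|M|}{2R}\ge\frac12 .$$

Hence $\nu(h)\le C:=\ln(2/\pi)$.

Let $Z$ be the disjoint union of $X$ and $Y$. For $h\in C_c(X)$, let $\bar h\in C_0(Z)$ be equal to $h$ on $X$ and to $2R\,Uh$ on $Y$. By positive homogeneity, $\nu(h)\le C\sup\bar h^+$ for every $h$.

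By the Hahn–Banach theorem, the linear form $\bar h\mapsto\nu(h)$ extends to $C_0(Z)$ and remains dominated by the sublinear form $f\mapsto C\sup f^+$. The extension is then positive and bounded. The Riesz theorem gives finite nonnegative measures $\sigma$ on $X$ and $\tilde\mu$ on $Y$ such that

$$\nu(dt,dx)=\sigma(dt,dx)+dx\int\varphi(a,m;x)\,\tilde\mu(dt,da,dm).$$

For $(a,m)\in[0,R]\times[1/R,R]$, the function

$$\varphi(a,m;x)-1_{\{a\le1\}}\,\chi(a,m)\,x^{a-1}(1-x)^R$$

is nonnegative, and its integral over $(0,1)$ is bounded uniformly in $(a,m)$. So (ii) holds with $\mu$ the $(t,a)$-marginal of $1_{\{a\le1\}}\chi\,\tilde\mu$. This measure does not charge $t\in\{0,\infty\}$, because $\nu$ does not.

*Sufficiency.* We begin with a fact about functions. A lower semicontinuous $g$ on $(0,1)$ with $g\ge c\,(x(1-x))^n$, $c>0$, can be written

$$g(x)=\sum_{i,j\in\mathbb N}c_{ij}\,x^i(1-x)^j,\qquad c_{ij}\ge0.\tag{A.4}$$

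Indeed, $g/(x(1-x))^n$, extended by the value $c$ at $0$ and $1$, is lower semicontinuous on $[0,1]$. It is therefore the increasing limit of continuous functions $f_\ell\ge c$, $\ell\ge1$. Choose polynomials $P_\ell$ within $c2^{-\ell-2}$ of $f_\ell-c2^{-\ell}$. Then $P_1$ and all the differences $P_{\ell+1}-P_\ell$ are strictly positive on $[0,1]$. By Bernstein's theorem, such a polynomial is a nonnegative combination of the $x^i(1-x)^j$. Summing over $\ell$ proves (A.4).

Assume now (i) and (ii). By (ii), the first marginal of $\mu$ is absolutely continuous with respect to $A_0$, so $\mu=A_0(dt)\mu_t(da)$. Put

$$\nu^1(dt,dx)=(1-x)^{R+1}dx\int x^{a-1}\mu(dt,da).$$

Then $\nu-\nu^1=A_0(dt)\,g_t(x)\,dx$ is a finite measure, where

$$g_t(x)=\rho_t(x)-(1-x)^{R+1}\int x^{a-1}\mu_t(da)$$

is lower semicontinuous. If $\mu_t=0$, then $g_t=\rho_t$. Otherwise (ii) gives $g_t(x)\ge|\mu_t|\,x(1-x)^R$ for a.e. $x$, and we replace $g_t$ by the maximum of the two sides. In both cases (A.4) applies.

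The set of pairs $(t,(c_{ij}))$ for which the series is a version of $g_t$ is Borel. By the Jankov–von Neumann selection theorem, the coefficients can be chosen measurably in $t$, outside an $A_0$-null set.

Put $\alpha^c=\mu(\cdot\times\{0\})$. We have obtained

$$\nu(dt,dx)=\alpha^c(dt)\,x^{-1}(1-x)^{R+1}dx+\int Be[a,m](dx)\,\lambda(dt,da,dm).$$

Here $\lambda$ is the sum of a finite measure carried by $\{a,m\ge1\}$ and of $1_{\{a>0\}}\,\mathrm B(a,R+2)\,\mu(dt,da)\,\varepsilon_{R+2}(dm)$.

Let $(t_i,a_i,m_i)$ be a Poisson process of intensity $\lambda$. The $t_i$ are distinct, and $m_i=R+2$ for all but finitely many $i$. Since $a\,\mathrm B(a,R+2)\le1$, we also have $\sum a_i<\infty$ a.s.

Given these points, take a Beta process with $\alpha=\alpha^c+\sum a_i\varepsilon_{t_i}$, with $b(t_i)=m_i$, and with $b=R+2$ elsewhere. By the marking theorem, its unconditional law is that of $F$. Conditionally, $\alpha$ is finite and $b$ is bounded and at least $1$, so the process is defective and Corollary 3.2 applies. The law (3.3) depends measurably on the points. Hence $F$ is a mixture. ∎

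### A.3 Proof of Theorem 3.4

Suppose that $F$ is proper and $\alpha$ is finite. Then $\alpha_t>0$ for all $t$, and for $u$ beyond $D$ and $t>u$, (2.3) gives

$$\ln\frac{\alpha_t}{S_{0t}}-\ln\frac{\alpha_u}{S_{0u}}=\int_{(u,t]}\Big(\frac1{b(s)}-\frac1{\alpha_s}\Big)\alpha(ds).\tag{A.5}$$

Thus $\alpha_t/S_{0t}$ is nondecreasing on $[u,\infty)$ if and only if $b(s)\le\alpha_s$ for $\alpha$-a.e. $s>u$.

*Sufficiency.* The defective case is Corollary 3.2. In the proper case, Theorem 3.1 applies with $\kappa=0$ to $F^{(u,\infty]}$ for large $u$, and Lemma A.1 concludes.

*Necessity.* Let $M$ be a parameter of $F$.

**Step 1: $M^c=\alpha^c$ a.s.** Let $I$ be a Borel subset of $(0,n]\cap\{1/n\le b\le n\}$, and let $Z_\eta$ count the $t\in I$ with $H_t>\eta$. By (2.2), $Z_\eta/\ln(1/\eta)\to\alpha^c(I)$ in probability as $\eta\to0$.

Given $M$, D1 shows that the diffuse part contributes a Poisson variable of mean $M^c(I)\ln(1/\eta)+O(1)$. For $\eta\le1/2$, the atoms contribute a variable of mean at most $\sum_t\min\{1,C\,M\{t\}\ln(1/\eta)\}$, where $C$ depends on $M$ and $n$. By dominated convergence this mean is $o(\ln(1/\eta))$.

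Hence $M^c(I)=\alpha^c(I)$ a.s. Countably many such sets $I$ determine the two measures. In particular, $\alpha$ is finite.

**Step 2: $b$ is essentially bounded.** Choose $R$ with $P(|M|\le R)>0$. By D1 and Step 1,

$$\nu\ge P(|M|\le R)\,\alpha^c(dt)\,x^{-1}(1-x)^{R-1}dx.$$

Letting $x\to1$ gives $b\le R$ $\alpha^c$-a.e., and $D$ is finite.

From now on $F$ is proper, so that $M\{\infty\}=0$ a.s. and $\alpha^c\ne0$.

**Step 3: a.s., every atom of $M$ outside $D$ has mass at least $1$.** Suppose not. Then there are $a_0<1$, $R$, and $T$ with $\alpha^c((0,T])>0$, such that the following event $\Omega'$ has positive probability: $1/R\le M_T\le|M|\le R$, and $M$ has an atom in $(0,T]\setminus D$ with mass in $[1/R,a_0]$.

Let $Z$ count the $t\in(0,T]\setminus D$ with $H_t\in[1/n,2/n]$, for large $n$. Put $\ell=\alpha^c((0,T])\ln2$. By (2.2), $Z$ is Poisson with mean at most $\ell(1+C/n)$.

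Given $M$, on $\Omega'$, we have $Z\ge Z'+Z''$ with independent terms. Here $Z'$ is Poisson with mean at least $\ell(1-C/n)$, and $Z''$ is Bernoulli with mean at least $c\,n^{-a_0}$. The constants $C$ and $c>0$ depend neither on $n$ nor on $M$. Comparing the factorial moments of order $n$ gives

$$\ell^n(1+C/n)^n\ge P(\Omega')\,c\,n^{1-a_0}\,\ell^{n-1}(1-C/n)^{n-1}.$$

This fails for large $n$.

**Step 4: the tail condition.** By Step 3, $M$ has finitely many atoms. With Step 1, we can therefore choose $u$ beyond $D$ such that $M=\alpha$ on $(u,\infty]$ with probability $\pi>0$.

Let $\nu'(dt,dx)=\alpha(dt)\,x^{-1}(1-x)^{\alpha_t-1}dx$, and let $V$ be a relatively compact Borel subset of $(u,\infty)\times(0,1)$. The probability of finding exactly $n$ points in $V$ satisfies

$$e^{-\nu(V)}\nu(V)^n/n!\ \ge\ \pi\,e^{-\nu'(V)}\nu'(V)^n/n! .$$

Taking $n\to\infty$, and then $n=0$, gives $0\le\nu(V)-\nu'(V)\le-\ln\pi$.

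The first inequality means that $b(t)\le\alpha_t$ a.e. beyond $u$, which gives monotonicity by (A.5). The second means that $\Lambda$ is finite for $F^{(u,\infty]}$ with $\kappa=0$, which gives boundedness by (A.1). ∎

### A.4 Three lemmas

**Lemma A.2** *A Beta process with $D$ finite that is a mixture with bounded $|M|$ has a Susarla–Van Ryzin law.*

*Proof.* We first consider a nonnegative measure $\sigma$, carried by a bounded subset of $\mathbb R^2$, such that

$$\int x^y(1-x)^z\,\sigma(dy,dz)=1\qquad\text{for a.e. }x\in(0,1).\tag{A.6}$$

We claim that $\sigma$ is carried by $\mathbb N^2$ and charges $\{z=0\}$.

One value of $x$ shows that $\sigma$ is finite, so (A.6) holds for all $x$ by continuity. Letting $x\to0$ and $x\to1$ shows that $y,z\ge0$ $\sigma$-a.e., and then that $\sigma\{z=0\}=1$.

Because the support is bounded, the integral continues analytically along every path in $\mathbb C\setminus\{0,1\}$, and it remains equal to $1$. One turn around $0$ gives

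$$\int e^{2\pi iy}x^y(1-x)^z\,d\sigma=1.$$

Comparing real parts with (A.6), we get $y\in\mathbb N$ $\sigma$-a.e. One turn around $1$ gives $z\in\mathbb N$ in the same way. This proves the claim.

By Step 1 of A.3, $\alpha$ is finite and $M^c=\alpha^c$. Here $A_0=\alpha^c/b$, so (2.4) reads, for $\alpha^c$-a.e. $t$,

$$\int x^a(1-x)^{m-b(t)}\,\frac{\chi(a,m)}{b(t)}\,Q_t(da,dm)=1 .$$

For $t\in D$ we have $M\{t\}>0$ a.s., and the two expressions for the density of $H_t$ give

$$E\Big[x^{M\{t\}-\alpha\{t\}}(1-x)^{M_t-b(t)}\,\frac{\mathrm B(\alpha\{t\},b(t))}{\mathrm B(M\{t\},M_t)}\Big]=1 .$$

Both identities have the form (A.6). We conclude that:

(a) almost surely, $M-\alpha$ is an $\mathbb N$-valued measure on $(0,\infty)$, and $M_t-b(t)\in\mathbb N$ for $\alpha$-a.e. $t$;

(b) $Q_t\{m=b(t)\}>0$ for $\alpha^c$-a.e. $t$, and $P(M_t=b(t))>0$ for $t\in D$.

Let $g(t)$ be the essential infimum of the random variable $M_t-\alpha_t$. By (a), $g$ is nonnegative, bounded and nonincreasing. By (a) and Fubini's theorem, $b(t)\le\alpha_t+g(t)$ for $\alpha$-a.e. $t$.

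For $t\in D$, (b) gives equality. Using rational times, we see that a.s. $M_t-\alpha_t\ge g(t+)$ for all $t$ simultaneously. So $Q$ is carried by $\{m\ge\alpha_t+g(t+)\}$. Since $g$ has countably many discontinuities, (b) gives equality for $\alpha^c$-a.e. $t$ as well.

Finally, fix one realization of $M$ satisfying (a), and let $\kappa$ be the fractional part of $M\{\infty\}$. Then $g(t)=b(t)-\alpha_t\equiv\kappa\pmod1$ for $\alpha$-a.e. $t$. So (2.5) holds with $N=\lfloor g\rfloor$. ∎

In what follows, a "mixture of mass $0$" means the process $\varepsilon_\infty$. This process is also a mixture of any positive mass.

**Lemma A.3** *Let $F_n$ be mixtures whose masses converge in probability to a constant $\theta<\infty$. If $F_n\to F$ in law and $F$ satisfies H1, then $F$ is a mixture of constant mass $\theta$.*

*Proof.* The probabilities on $[0,\infty]$ form a compact space, so the normalized parameters converge in law along a subsequence. Apply D4. If $\theta=0$, the limit is a point mass, and H1 places it at $\infty$. ∎

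Define the nonincreasing function

$$\theta(u)=\sup\{q\ge0:E[S_u^{-q}]<\infty\}.$$

**Lemma A.4** *Let $F$ be a mixture with parameter $M$, and suppose that $P(S_u<1)>0$.*

*(i) On $\{M((0,u])>0\}$ we have $M_u\ge\theta(u)$ a.s. In particular $\theta(u)<\infty$.*

*(ii) If $E|M|^p<\infty$ for some $p>\theta(u)$, then $F^{(u,\infty]}$ is a mixture of constant mass $\theta(u)$.*

*Proof.* The event in (i) has positive probability, and on it $S_u\mid M\sim Be[M_u,M((0,u])]$. This law has an infinite moment of order $-q$ whenever $q\ge M_u$. This proves (i).

For (ii), Markov's inequality and integration of tails give

$$\theta(u)=\liminf_{\eta\to0}\frac{\ln P(S_u<\eta)}{\ln\eta}.$$

Choose $\eta_n\to0$ such that the events $\Omega_n=\{S_u<\eta_n\}$ satisfy $P(\Omega_n)=\eta_n^{\theta(u)+o(1)}$.

By neutrality, conditioning on $\Omega_n$ does not change the law of $F^{(u,\infty]}$. By D3, under this conditioning $F^{(u,\infty]}$ is still a mixture with parameter $M|_{(u,\infty]}$. By Lemma A.3 and (i), it suffices to prove that $P(M_u\ge q'\mid\Omega_n)\to0$ for each $q'>\theta(u)$.

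Take $\theta(u)<q<\min(q',p)$. For $y>q$, the function $\Gamma(y)/\Gamma(y-q)$ is increasing and at most $y^q$. Hence, on $\{M_u\ge q'\}$,

$$E[S_u^{-q}\mid M]=\frac{\Gamma(M_u-q)}{\Gamma(M_u)}\,\frac{\Gamma(|M|)}{\Gamma(|M|-q)}\le\frac{\Gamma(q'-q)}{\Gamma(q')}\,|M|^q .$$

Markov's inequality gives $P(\Omega_n\cap\{M_u\ge q'\})=O(\eta_n^q)=o(P(\Omega_n))$. ∎

### A.5 Proof of Theorem 3.6

By Theorem 3.4, $\alpha$ is finite and $b$ is bounded.

Under $(C_p)$, formula (2.3) shows that $\mathcal Be(\alpha|_{J^c},b)$ is defective. Part (ii) then follows from Lemma A.1 and the theorem of Blum and Susarla.

For (i), formula (A.3) shows that $\theta(t)$ is the $\alpha$-essential infimum of $b$ on $(0,t]$. Let $u=\inf\{t:\theta(t)<p\}$, so that $b\ge p$ a.e. on $(0,u)$. There are three cases.

- If $u=\infty$, take $J=\{\infty\}$.
- If $u\in D$ and $b(u)<p$, take $J=[u,\infty]$. Here $\theta(u)=b(u)$, so by Lemma A.4 the process $F^{(u,\infty]}$ has a parameter $M'$ of constant mass $b(u)$. By D3, $\alpha\{u\}\varepsilon_u+M'$ is a parameter of $F^J$.
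- Otherwise $b\ge p$ a.e. on $(0,u]$, and we take $J=(u,\infty]$. For $t>u$, Lemma A.4 shows that $F^{(t,\infty]}$ is a mixture of constant mass $\theta(t)<p$. As $t\downarrow u$ these masses converge and $F^{(t,\infty]}\to F^J$ a.s., so Lemma A.3 applies.

In each case $F^J$ is a mixture of constant mass. By Lemma A.2 it has a Susarla–Van Ryzin law. ∎

### A.6 Proof of Theorem 3.5

The implication (i) ⇒ (ii) is the theorem of Blum and Susarla, and (ii) ⇒ (iii) is trivial. Assume (iii). We first show that $F$ is a Beta process.

For integers $k\ge1$, neutrality defines locally finite measures by

$$\Psi_k((u,t])=-\ln E[(S_t/S_u)^k].$$

They determine the law of $F$, their atoms are the points of $D$, and $\Psi_1\le\Psi_k\le k\Psi_1$.

For $\Psi_1^c$-a.e. $s$, the following hold: $s\notin D$, the function $\theta$ is continuous at $s$, and $\Psi_1$ charges $(0,s)$, $(s,\infty)$ and every neighbourhood of $s$. Fix such an $s$. By Lemma A.4 (i), $\theta$ is finite near $s$. By Lemma A.4 (ii), $\theta(s)>0$, since $F^{(s,\infty]}$ is not a.s. equal to $\varepsilon_\infty$.

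Put $u=s-\eta$ and $t=s+\eta$ for small $\eta>0$. By Lemma A.4 (ii), $F^{(u,\infty]}$ has a parameter $M'$ of constant mass $\theta(u)$. Let $a=M'((u,t])$. Since $S_t/S_u\ge S_t$, Lemma A.4 (i) applied to $F^{(u,\infty]}$ gives $M'_t\ge\theta(t)$ on $\{a>0\}$. Therefore

$$0\le a\le\theta(u)-\theta(t)\quad\text{a.s.},$$

and this bound tends to $0$ with $\eta$. It follows that

$$1-E[(S_t/S_u)^k]=E\Big[1-\prod_{0\le i<k}\Big(1-\frac a{\theta(u)+i}\Big)\Big]=(1+o(1))\,E[a]\sum_{0\le i<k}\frac1{\theta(s)+i}.$$

The left side is positive and tends to $0$, so it is equivalent to $\Psi_k((u,t])$. Divide by the same relation for $k=1$ and use the differentiation theorem for measures on the line. This gives

$$\Psi_k^c(ds)=\sum_{0\le i<k}\frac{\theta(s)}{\theta(s)+i}\;\Psi_1^c(ds).$$

Define $\alpha^c=\theta\,\Psi_1^c$, and $b=\theta$ $\Psi_1^c$-a.e. For $t\in D$, let $(\alpha\{t\},b(t))$ be the parameters of the Beta law of $H_t$. Since

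$$\int_0^1\big(1-(1-x)^k\big)\,x^{-1}(1-x)^{b-1}dx=\sum_{0\le i<k}\frac1{b+i},$$

the process $\mathcal Be(\alpha,b)$ has the same measures $\Psi_k$ as $F$. Hence $F\sim\mathcal Be(\alpha,b)$.

By Theorem 3.4, $b$ is essentially bounded. Apply Theorem 3.6 (i) with $p$ larger than its essential supremum. The resulting interval satisfies $\alpha(J^c)=0$. Thus $F=F^J$ has a Susarla–Van Ryzin law. ∎
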